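# Near-Minimax Regret in Repeated Network Interdiction Games with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated network interdiction game, a defender operates $k$ checkpoints per round against an adaptive attacker who routes flow over $m$ paths. The defender sees only what each operated checkpoint intercepts. Guo, An and Tran-Thanh proved regret $\mathcal O(T^{2/3})$ over $T$ rounds. The best linear bandit algorithms give $\tilde{\mathcal O}(\sqrt{mkT})$, using only the total amount intercepted. We propose an algorithm, SBDA, that uses the individual readings. On every network its regret is $\tilde{\mathcal O}(\sqrt{m\min\{k,\Delta+1\}T})$ with high probability. Here $\Delta$ is the largest number of checkpoints that precede a given checkpoint on some, but not all, of its paths. For every $k\le m$, every $\Delta$ and long enough horizons, we prove a lower bound that matches up to logarithmic factors. For roadblocks on non-crossing routes, SBDA runs in polynomial time and has regret $\tilde{\mathcal O}(\sqrt{mT})$, whatever $k$ and $\Delta$ are. We also give networks on which it beats every algorithm that uses only the total by a factor of $\tilde\Omega(\sqrt k)$.

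## 1 Introduction

An agency fighting smuggling on a road network can staff only a few of its checkpoints each day. It knows little about the smugglers, and they react to its past decisions. Guo *et al.* [2017] modeled this as the repeated *Network Interdiction Game (NIG)*. Their main theorem bounds the expected regret of their algorithm, SBGA, by
$$\mathcal O\big((\beta_\infty+C)\,m\sqrt{m/k}\;T^{2/3}\big),$$
and by $5\sqrt m\,T^{2/3}$ when $k=m$. The constants $\beta_\infty$ and $C$ measure the conditioning of an exploration basis of $m/k$ allocations, which is assumed to have full rank.

A $\sqrt T$ rate already follows from general results. With $n$ checkpoints, the game is a linear bandit with $\binom nk$ actions in dimension $m$. The algorithm of Zimmert and Lattimore [2022] therefore has regret $\tilde{\mathcal O}(\sqrt{mkT})$, the best bound we know of for this game. Throughout, a tilde hides logarithms of $m$, $n$, $T$ and the inverse failure probability. That algorithm adds the $k$ readings together and uses only their sum. It leaves open what the separate readings are worth.

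We show that the answer depends on how the checkpoints interfere with one another.

1. We give the *Semi-Bandit Dilation Algorithm (SBDA)*. If the utility of every allocation splits into observable pieces taken from a list of $N$ vectors, its regret is $\tilde{\mathcal O}(\sqrt{mT\log N})$ (Theorem 1). The number of pieces used in a round enters only through a logarithm, and no exploration basis is assumed.
2. On every network this gives $\tilde{\mathcal O}(\sqrt{mDT})$, where $D=\min\{k,\Delta+1\}$. For roadblocks on non-crossing routes it gives $\tilde{\mathcal O}(\sqrt{mT})$ (Corollary 1).
3. The rate $\sqrt{mDT}$ is optimal up to logarithms (Theorem 2), and the gain of up to $\sqrt k$ cannot be obtained from the sum alone (Theorem 3).

## 2 Related Work

SBGA builds on early $T^{2/3}$ algorithms for linear bandits. For $K$ actions in dimension $d$, the line of work on $\sqrt T$ rates [Bartlett *et al.*, 2008; Bubeck *et al.*, 2012] led to regret $\mathcal O(\sqrt{dT\log(K/\delta)})$ with probability $1-\delta$ against adaptive adversaries [Zimmert and Lattimore, 2022]. Recent papers obtain comparable rates efficiently for paths in acyclic graphs [Maiti *et al.*, 2025] and for subsets of fixed size [Bacchiocchi *et al.*, 2026]. Wei [2026] obtains $\sqrt T$ pseudo-regret with a perturbed leader and an optimization oracle. All of these methods observe only the total payoff, so Theorem 3 limits what they can achieve here.

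Adversarial semi-bandit algorithms [Audibert *et al.*, 2014] treat the observed items as unrelated, and their regret grows as the square root of the number of items. In the NIG a reading depends on which checkpoints operate upstream, so the number of distinct items can be exponential in $D$. Wen *et al.* [2015] share information between items through linear features, but assume stochastic rewards. Submodular bandit algorithms [Pasteris *et al.*, 2024; Nikolaou and Terzi, 2026] reach $\sqrt T$ in polynomial time, but compete only with about $1-1/e$ times the optimum.

SBDA draws on several known ideas:

- Its scaling of vectors is a one-sided form of the $\ell_1$ Lewis position [Lewis, 1978; Cohen and Peng, 2015].
- It maintains this scaling by rank-one dilations, as in Shor [1970] and Dunagan and Vempala [2008].
- It changes the regularizer only as stability requires, in the spirit of Ito *et al.* [2024].
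- It offsets estimation error by a growing bonus, following Lee *et al.* [2020] and Zimmert and Lattimore [2022].
- It uses the logarithmic transform of estimates of Audibert and Bubeck [2010].

What we add is to generate the learning rates of all $N$ items from one matrix of dimension at most $m$. Every change of rate is then charged to the determinant of that matrix.

Our lower bounds use the change of measure of Auer *et al.* [2002], applied to parallel bandit problems as in Audibert *et al.* [2014]. The chain network in Appendix B adapts the equal-revenue construction of Kleinberg and Leighton [2003].

## 3 Repeated Network Interdiction Game

We use the model of Guo *et al.* [2017]. A capacitated graph has a set $\mathcal P$ of $m$ candidate source–sink paths and $n$ checkpoints. When operated, checkpoint $i$ intercepts a known fraction $\tau_i\in[0,1]$ of the flow that reaches it. Let $\mathcal P_i$ be the set of paths through $i$, and write $j\prec_p i$ if path $p$ visits $j$ and later $i$. An *allocation* is a set of $k$ checkpoints, and $\mathcal S$ is the set of allocations.

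In round $t$ the defender picks $S^t\in\mathcal S$. The attacker picks a flow $\mathbf f^t\in\mathbb R^m_{\ge0}$ that respects the capacities and has $\|\mathbf f^t\|_1\le1$. The flow may depend on all earlier rounds, but not on the draw of $S^t$. We write $\mathbb E_t$ for expectation given the earlier rounds and $\mathbf f^t$.

**Semi-Bandit Feedback:** For $i\in S$, define $\mathbf w^{S,i}\in\mathbb R^m$ by
$$w^{S,i}_p=\tau_i\,\mathbf 1[p\in\mathcal P_i]\prod_{j\in S:\,j\prec_p i}(1-\tau_j).\tag{1}$$
The defender sees the *reading* $\mathbf w^{S^t,i}\cdot\mathbf f^t$ of each $i\in S^t$. With $\phi(S)=\sum_{i\in S}\mathbf w^{S,i}$, the utility is $U(S,\mathbf f)=\phi(S)\cdot\mathbf f\in[0,1]$. We put $U^t=U(S^t,\mathbf f^t)$.

**Regret:** We study the realized regret
$$R_T=\max_{S\in\mathcal S}\sum_{t=1}^TU(S,\mathbf f^t)-\sum_{t=1}^TU^t .$$
A bound on $R_T$ that holds with probability $1-1/T$ also bounds $\mathbb E[R_T]$, up to an additive $1$.

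**Splitting Degree:** Checkpoint $j$ *splits* checkpoint $i$ if $j\prec_p i$ holds for some, but not all, $p\in\mathcal P_i$. The *splitting degree* $\Delta$ is the largest number of checkpoints that split a single checkpoint. We put $D=\min\{k,\Delta+1\}$. An upstream checkpoint that does not split $i$ only rescales the reading at $i$.

## 4 From Checkpoint Readings to a Dictionary

Although allocations are numerous, their utilities are often built from a much shorter list of observable quantities.

**Definition 1.** A *dictionary* of size $N$ is a list of nonzero vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^m_{\ge0}$, with coefficients $\mathbf x(S)\in\mathbb R^N_{\ge0}$ for each $S\in\mathcal S$, such that:

- $\phi(S)=\sum_a x_a(S)\mathbf v_a$, and at most $k$ of the coefficients are nonzero;
- if $x_a(S)>0$, then $\mathbf v_a$ lies in the span of $\{\mathbf w^{S,i}:i\in S\}$.

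Its *rank* $d\le m$ is the dimension of the span of the $\mathbf v_a$.

Put $r^t_a=\mathbf v_a\cdot\mathbf f^t\ge0$. From the readings, the defender can compute
$$o^t_a=x_a(S^t)\,r^t_a\ \text{ for every }a,\qquad\text{and}\qquad\sum_a o_a^t=U^t\le1.\tag{2}$$

An *interval network* is one in which every $\tau_i=1$ and the paths can be numbered so that each $\mathcal P_i$ is an interval. This describes roadblocks on routes that run side by side, meeting and parting without crossing. Such a network may have a large splitting degree.

**Proposition 1.** *(a) Every network has a dictionary with $N\le n^D$. (b) Every interval network has a dictionary with $N\le m^2$.*

*Proof.* (a) Let $B$ be the set of members of $S$ that split $i$. Every other member of $S$ contributes the same factor to (1) for all $p\in\mathcal P_i$. So $\mathbf w^{S,i}$ is a nonnegative multiple of the vector with entries
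$$\mathbf 1[p\in\mathcal P_i]\prod_{j\in B:\,j\prec_pi}(1-\tau_j).$$
List the nonzero vectors of this form, one for each pair $(i,B)$. Since $|B|\le D-1$, there are at most $n(\Delta+1)^{D-1}\le n^D$ pairs.

(b) List the indicator vectors of all intervals. A *run* of $S$ is a maximal interval inside $\bigcup_{i\in S}\mathcal P_i$. Give coefficient $1$ to the runs, of which there are at most $k$, and $0$ to the other intervals. Each path of a run is stopped by exactly one $i\in S$, and $\mathcal P_i$ lies inside that run. Hence the indicator of a run is the sum of $\mathbf w^{S,i}$ over the $i\in S$ with $\mathcal P_i$ inside it. □

**Normalization:** We discard vectors that no allocation uses. If none remains, all utilities are zero, so assume $N\ge1$. We rescale each $\mathbf v_a$ so that $\max_Sx_a(S)=1$, and let $S_a$ attain this maximum.

Among finitely many vectors spanning a $d$-dimensional space, one can find in polynomial time a basis in which all the vectors have coordinates in $[-2,2]$ [Awerbuch and Kleinberg, 2004]. Number this basis $\mathbf v_1,\dots,\mathbf v_d$, and let $\mathbf b_a\in[-2,2]^d$ be the coordinates of $\mathbf v_a$. The defender's decision set is
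$$\mathcal X=\Big(1-\frac1T\Big)\operatorname{conv}\{\mathbf x(S):S\in\mathcal S\}+\frac{\mathbf x^0}T,\qquad \mathbf x^0=\frac1{2N}\sum_{a=1}^N\mathbf x(S_a)+\frac1{2d}\sum_{l=1}^d\mathbf x(S_l).$$
Every $\mathbf x\in\mathcal X$ is the mean of $\mathbf x(S)$ for some random allocation $S$, and satisfies
$$\frac1{2NT}\le x_a\le1,\qquad x_l\ge\frac1{2dT}\quad(l\le d),\qquad\sum_ax_a\le k.\tag{3}$$

## 5 SBDA

By (2), the observations of a round share a single unit of flow. The attacker can put that whole unit on the dictionary vector where it disturbs the estimates most. SBDA (Algorithm 1) rescales the dictionary so that the disturbance is bounded wherever the flow lands.

Given $\delta\in(0,1)$, set
$$\Lambda=\ln\frac{3NT}\delta,\qquad L=\ln(12kd^2T),\qquad\eta=\min\Big\{\frac16,\sqrt{\frac{d\Lambda L}T}\Big\},\qquad\kappa=\sqrt{1+\frac1\Lambda}-1.$$
Note that $\Lambda\ge1$ and $L\ge2$.

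**Scales and Leaders:** The algorithm keeps scores $G_1,\dots,G_N$ and an invertible $d\times d$ matrix $M$. The matrix gives each vector a *scale* $s_a=\|M\mathbf b_a\|_2$ and a unit direction $\mathbf u_a=M\mathbf b_a/s_a$. Define
$$F(\mathbf x)=\sum_a x_a\big(G_a+s_a\Lambda-s_a\ln x_a\big).$$
Thus $s_a$ acts both as an inverse learning rate and as the size of a confidence bonus. A *leader* is a point $\mathbf x\in\mathcal X$ with $\nabla F(\mathbf x)\cdot(\mathbf x'-\mathbf x)\le\eta^2$ for all $\mathbf x'\in\mathcal X$. For example, the maximizer of $F$ is a leader. For the current leader, put
$$\omega_a=x_as_a,\qquad\sigma=\sum_a\omega_a,\qquad Q=\sum_a\omega_a\mathbf u_a\mathbf u_a^\top.$$

**Dilation:** A direction in which $Q$ is small is poorly observed. SBDA stretches $M$ in that direction, which raises the scales, and hence the bonuses, of the vectors that observe it. It plays only once $Q\succeq I$.

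**Algorithm 1: SBDA**

Start with $G_a=0$ for all $a$ and $M=I/(2kd)$. In each round $t=1,\dots,T$:

1. Compute a leader $\mathbf x$.
2. If some unit vector $\mathbf h$ has $\mathbf h^\top Q\mathbf h<1$, perform the *dilation* $M\leftarrow(I+\kappa\mathbf h\mathbf h^\top)M$. Recompute all $s_a$ and $\mathbf u_a$, and return to step 1.
3. Play a random $S^t$ with $\mathbb E_t[\mathbf x(S^t)]=\mathbf x$, and compute the $o_a^t$ of (2).
4. Set $\mathbf y=\sum_ao^t_a\mathbf u_a$, then $\rho_a=\mathbf u_a^\top Q^{-1}\mathbf y$ and $\bar\rho=\sigma^{-1}\sum_a\omega_a\rho_a$.
5. For every $a$, set $\xi_a=\rho_a-\bar\rho+U^t/\sigma$ and update $G_a\leftarrow G_a-s_a\ln(1-\eta\xi_a)$.

**Unbiased Estimator:** The number $s_a\xi_a$ estimates $r^t_a$. The bounds below hold for every outcome of the draw, and none of them involves $d$, $k$ or $N$.

**Proposition 2.** *In every round, $\mathbb E_t[\xi_a]=r^t_a/s_a$ for all $a$. Moreover,*
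$$|\xi_a|\le3,\qquad\sum_a\omega_a\xi_a=U^t,\qquad\sum_a\omega_a\xi_a^2\le2.$$

*Proof.* Let $\boldsymbol\psi=M^{-\top}(r^t_1,\dots,r^t_d)^\top$, so that $r^t_a=s_a\mathbf u_a^\top\boldsymbol\psi$ for all $a$. Then
$$\mathbb E_t[\mathbf y]=\sum_ax_ar_a^t\mathbf u_a=Q\boldsymbol\psi,$$
which gives $\mathbb E_t[\rho_a]=r^t_a/s_a$. Also $\mathbb E_t[\bar\rho]=\sigma^{-1}\sum_ax_ar^t_a=\mathbb E_t[U^t]/\sigma$. This proves the first claim.

At step 3 we have $Q\succeq I$, and so $\sigma=\operatorname{tr}Q\ge1$. By (2), $\|\mathbf y\|_2\le1$. Hence $|\rho_a|\le1$ and $|\xi_a|\le3$. Since $\sum_a\omega_a(\rho_a-\bar\rho)=0$, we get $\sum_a\omega_a\xi_a=U^t$ and
$$\sum_a\omega_a\xi_a^2=\sum_a\omega_a(\rho_a-\bar\rho)^2+\frac{(U^t)^2}\sigma\le\sum_a\omega_a\rho_a^2+1=\mathbf y^\top Q^{-1}\mathbf y+1\le2.\qquad\square$$

In particular $|\eta\xi_a|\le1/2$, so step 5 is well defined.

## 6 Theoretical Analysis

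Our main result is proved in Appendix A. An *oracle* for a dictionary takes $\mathbf c\in\mathbb R^N$ and returns an allocation $S$ maximizing $\mathbf c\cdot\mathbf x(S)$, together with $\mathbf x(S)$. Running times count operations on real numbers.

**Theorem 1.** *For every dictionary of size $N$ and rank $d$, and every adaptive attacker, SBDA satisfies with probability at least $1-\delta$*
$$R_T\le19\sqrt{d\,T\,\ln(12kd^2T)\,\ln(3NT/\delta)}.$$
*The number of operations and oracle calls is polynomial in $N,m,n,T$ and $\ln(1/\delta)$.*

**Corollary 1.** *With probability at least $1-\delta$:*

*(a) on every network, SBDA has regret*
$$\mathcal O\Big(\sqrt{mT\,\log(2kmT)\,\big(D\log n+\log(3T/\delta)\big)}\Big);$$

*(b) on every interval network, it has regret $\mathcal O\big(\sqrt{mT\log(2kmT)\log(3mT/\delta)}\big)$ and runs in polynomial time without an oracle.*

*Proof.* Both bounds follow from Theorem 1 and Proposition 1. It remains to implement the oracle in (b).

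Consider the checkpoints whose path sets are nonempty and lie inside a given interval. The interval can be covered by exactly $j$ of them if and only if $j$ lies between the size of a minimum cover and their total number. A minimum cover, if one exists, is found greedily. The oracle must choose disjoint, non-adjacent intervals and a feasible $j$ for each. Any unused budget must fit on checkpoints that lie on no path. A dynamic program over the path index and the budget spent solves this problem. □

The next two results are proved in Appendix B. In both, the attacker draws its flows independently from a fixed distribution.

**Theorem 2.** *Let $m\ge16$, $1\le k\le m$ and $\Delta\ge0$ be integers, and let $D=\min\{k,\Delta+1\}$. There is an acyclic network with at most $m$ paths, at most $2m$ checkpoints and splitting degree at most $\Delta$ with the following property. For every $T\ge128k^4m^5$ and every defender with $k$ resources, some attacker forces*
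$$\mathbb E[R_T]\ge\frac1{728}\sqrt{\frac{mDT}{\log_2m}}.$$

For these horizons, the minimax regret is therefore
$$\tilde\Theta\Big(\sqrt{m\,\min\{k,\Delta+1\}\,T}\Big).$$
When $\Delta\ge k-1$, this equals the linear bandit rate up to logarithms. Any polynomial improvement on that rate must thus use the structure of the network. It must also use the individual readings.

**Theorem 3.** *Let $m\ge4k$. There is a network with at most $m$ paths and a dictionary of size at most $m$, so that SBDA has regret $\tilde{\mathcal O}(\sqrt{mT})$ on it. On this network, for $T\ge128k^4m^5$, every defender who observes only $U^t$ has $\mathbb E[R_T]\ge\sqrt{mkT}/182$ against some attacker.*

## 7 Conclusions

We determined the minimax regret of the repeated NIG, up to logarithms, in terms of the number of paths, the number of resources and the splitting degree. SBDA attains this rate against adaptive attackers and improves on linear bandit algorithms by up to $\sqrt k$.

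Three limitations remain. When $D=k$, the bound of Zimmert and Lattimore [2022] has fewer logarithms than ours. Our running time is polynomial in $N$, which can be exponential in $D$, and our oracle is in general stronger than the one SBGA uses. Finally, the lower bounds need a horizon that is a large polynomial in $m$.

## A Proof of Theorem 1

Let $P=\max_{\mathcal X}F$. This potential changes only at dilations and at score updates. Initially $s_a\le2\sqrt d/(2kd)\le1/k$. By (3), $0\le-\ln x_a\le\Lambda$ on $\mathcal X$, so the initial potential is at most $2\Lambda$.

Let $J$ be the total number of dilations. The regret bound rests on four inequalities:
$$J\le6d\Lambda L,\tag{4}$$
$$P_{\rm after}-P_{\rm before}\le2\quad\text{at each dilation},\tag{5}$$
$$P_{\rm after}-P_{\rm before}\le\eta U^t+5\eta^2\quad\text{at the score update of round }t,\tag{6}$$
and, with probability at least $1-\delta$, at the end of the game,
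$$G_a+\Lambda s_a\ge\eta\sum_{t=1}^Tr^t_a\quad\text{for all }a.\tag{7}$$

By (4)–(6) and $L\ge2$, the final potential is at most $13d\Lambda L+\eta\sum_tU^t+5\eta^2T$.

Suppose (7) holds. For any $S\in\mathcal S$, the point $\mathbf x'=(1-1/T)\mathbf x(S)+\mathbf x^0/T$ lies in $\mathcal X$. So the final potential is at least
$$F(\mathbf x')\ge\sum_ax'_a(G_a+\Lambda s_a)\ge\eta\sum_t\sum_ax'_ar^t_a\ge\eta\Big(\sum_tU(S,\mathbf f^t)-1\Big).$$
Hence $R_T\le1+13d\Lambda L/\eta+5\eta T$. If $\eta=\sqrt{d\Lambda L/T}$, this is at most $19\sqrt{d\Lambda LT}$. Otherwise $\sqrt{d\Lambda L/T}>1/6$, and $R_T\le T<6\sqrt{d\Lambda LT}$.

*Proof of (4).* Consider a dilation along $\mathbf h$, and put $z_a=(\mathbf u_a\cdot\mathbf h)^2\in[0,1]$. Since $2\kappa+\kappa^2=1/\Lambda$, the new scales are $s_a'=s_a\sqrt{1+z_a/\Lambda}$. Therefore
$$0\le s'_a-s_a\le\frac{s_az_a}{2\Lambda},\qquad\sum_a\omega_az_a=\mathbf h^\top Q\mathbf h<1.\tag{8}$$
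By (3) and (8), $\sum_{l\le d}s_lz_l\le2dT$. So the dilation raises $\sum_{l\le d}s_l$ by at most $dT/\Lambda$. It also multiplies $\det M$ by $(1+1/\Lambda)^{1/2}$.

The columns of $M$ have lengths $s_1,\dots,s_d$. After any number $J'$ of dilations, Hadamard's inequality and the AM–GM inequality give
$$\frac{(1+1/\Lambda)^{J'/(2d)}}{2kd}=(\det M)^{1/d}\le\frac1d\sum_{l\le d}s_l\le\frac1{2kd}+\frac{J'T}\Lambda.$$
Put $j=J'/(d\Lambda)$ and $A=2kd^2T$. Since $(1+1/\Lambda)^\Lambda\ge2>e^{2/3}$,
$$e^{j/3}\le1+Aj\le6A(1+j/6)\le6Ae^{j/6}.$$
Thus $j\le6\ln(6A)=6L$. This proves (4), and shows that the loop in steps 1–2 always ends. □

*Proof of (5) and (6).* Let $\mathbf x$ be the current leader. For every $\mathbf x'\in\mathcal X$,
$$F(\mathbf x')=F(\mathbf x)+\nabla F(\mathbf x)\cdot(\mathbf x'-\mathbf x)-\sum_as_a\Big(x_a'\ln\frac{x'_a}{x_a}-x'_a+x_a\Big).$$
For real $z$, the maximum of $zx'-x'\ln(x'/x)+x'-x$ over $x'>0$ is $x(e^z-1)$. So for every $\mathbf z\in\mathbb R^N$,
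$$\max_{\mathbf x'\in\mathcal X}\Big[F(\mathbf x')+\sum_as_az_ax'_a\Big]\le P+\eta^2+\sum_a\omega_a(e^{z_a}-1).\tag{9}$$

A dilation adds $\sum_a(s'_a-s_a)x'_a(\Lambda-\ln x'_a)$ to $F(\mathbf x')$. By (8), this is at most $\sum_as_az_ax'_a$ with $z_a=(\mathbf u_a\cdot\mathbf h)^2$. On $[0,1]$ we have $e^z-1\le1.8z$. By (8) and (9), the potential rises by at most $\eta^2+1.8\le2$, which proves (5).

A score update adds exactly $\sum_as_az_ax'_a$ to $F(\mathbf x')$, now with $z_a=-\ln(1-\eta\xi_a)$. Since $|\eta\xi_a|\le1/2$,
$$e^{z_a}-1=\frac{\eta\xi_a}{1-\eta\xi_a}\le\eta\xi_a+2\eta^2\xi_a^2.$$
By (9) and Proposition 2, the potential rises by at most $\eta^2+\eta U^t+4\eta^2$, which proves (6). □

*Proof of (7).* Fix $a$. Let $s^t$, $G^t$ and $\xi^t$ be the values of $s_a$, $G_a$ and $\xi_a$ at the end of round $t$, and let $s^0$ be the initial scale. The scale $s^t$ is fixed before $S^t$ is drawn, and $s^{t-1}\le s^t$ by (8). Define $Z_0=1$ and
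$$Z_t=\exp\Big(\frac{\eta\sum_{t'\le t}r_a^{t'}-G^t}{s^t}\Big)=Z_{t-1}^{\,s^{t-1}/s^t}\;e^{\eta r^t_a/s^t}\,(1-\eta\xi^t).$$
For all real $\alpha$ we have $e^\alpha(1-\alpha)\le1$. With Proposition 2 this gives
$$\mathbb E_t[Z_t]\le Z_{t-1}^{\,s^{t-1}/s^t}\le Z_{t-1}+1.$$
Hence $\mathbb E[Z_T]\le T+1\le2T$. Inequality (7) fails for $a$ exactly when $Z_T>e^\Lambda$. By Markov's inequality and a union bound, it fails for some $a$ with probability at most $2NTe^{-\Lambda}<\delta$. □

*Running time.* We use the following guarantee for the Frank–Wolfe method [Jaggi, 2013, Theorem 2]. Suppose a concave function has a $\beta$-Lipschitz gradient on a compact convex set of diameter $\varrho$. Then $\mathcal O(1+\beta\varrho^2/\varepsilon)$ linear optimizations suffice to find a point $\mathbf x$ with $\max_{\mathbf x'}\nabla F(\mathbf x)\cdot(\mathbf x'-\mathbf x)\le\varepsilon$.

Here $\varepsilon=\eta^2\ge1/(36T)$ and $\varrho^2\le N$. The Hessian of $F$ is $-\operatorname{diag}(s_a/x_a)$. By the proof of (4), $s_a\le2\sum_{l\le d}s_l\le1+12d^2LT$, and by (3), $1/x_a\le2NT$. So each leader takes polynomially many oracle calls. It is returned as an explicit mixture of allocations, from which step 3 samples.

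The algorithm computes $T+J$ leaders. The normalization takes $N$ oracle calls, and the remaining work is linear algebra. □

## B Proofs of Theorems 2 and 3

Let $q\ge1$ and $g\ge2$ be integers with $qg\le m$, and write $[g]=\{1,\dots,g\}$. For $T\ge128k^4m^5$, set
$$\mu=\frac1{64km},\qquad\epsilon=\sqrt{\frac g{128T}}\le\frac1{128k^2m^2}\le\frac\mu2.$$
Each construction has distinct *canonical* allocations $S(z)$, for $z\in[g]^q$, and distributions $\pi_\theta$ on paths, for $\theta\in\{0,\dots,g\}^q$. In every round, attacker $\theta$ draws a path independently from $\pi_\theta$ and sends one unit along it.

Let $\theta^{-j}$ be $\theta$ with entry $j$ set to $0$. Let $K_{\theta,j}(S)=\mathrm{KL}(\nu'\|\nu)$, where $\nu'$ and $\nu$ are the laws of one round's feedback from $S$ under $\theta^{-j}$ and $\theta$.

**Lemma 1.** *Suppose that:*

- *(H1) Under every $\pi_\theta$, each non-canonical allocation earns at least $1/(32k)$ less in expectation than each canonical one.*
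- *(H2) For $\theta,z\in[g]^q$, we have $U(S(\theta),\pi_\theta)-U(S(z),\pi_\theta)\ge\frac\epsilon2|\{j:z_j\ne\theta_j\}|$.*
- *(H3) For $\theta,z\in[g]^q$ and all $j$, we have $K_{\theta,j}(S(z))\le8\epsilon^2\,\mathbf 1[z_j=\theta_j]$, and $K_{\theta,j}(S)\le4\epsilon^2/\mu$ for every $S$.*

*Then every defender has $\mathbb E[R_T]\ge q\epsilon T/8\ge q\sqrt{gT}/91$ against some attacker $\theta$.*

*Proof.* Suppose instead that $\mathbb E[R_T]<q\epsilon T/8$ for all $\theta\in\{0,\dots,g\}^q$. By (H1), the expected number of non-canonical rounds is then at most $4kq\epsilon T$ under every $\theta$.

Let $T_{j,a}$ count the rounds in which some $S(z)$ with $z_j=a$ is played. Fix $j$, and fix the other entries of $\theta$ in $[g]$. Let $\mathbb P_a$ be the law of the defender's actions and observations when $\theta_j=a$. By the chain rule and (H3),
$$\frac1g\sum_{a=1}^g\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{8\epsilon^2T}g+\frac{4\epsilon^2}\mu\cdot4kq\epsilon T=\frac1{16}+8k^2mqg\,\epsilon\le\frac18.$$
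Pinsker's and Jensen's inequalities give
$$\frac1g\sum_{a=1}^g\mathbb E_{\mathbb P_a}[T_{j,a}]\le\frac Tg+\frac T4\le\frac{3T}4.$$
Since $1/(32k)\ge q\epsilon/2$, conditions (H1) and (H2) imply that for $\theta\in[g]^q$,
$$\mathbb E[R_T]\ge\frac\epsilon2\sum_{j=1}^q\big(T-\mathbb E[T_{j,\theta_j}]\big).$$
The average of the right side over $\theta\in[g]^q$ is at least $q\epsilon T/8$, a contradiction. □

**Common Features:** We describe each path by the checkpoints it visits, always in one common order. Making the checkpoints nodes and giving each path its own edges of capacity $1$ yields an acyclic network. Each network has a *free* path that visits no checkpoint. It carries all the mass not otherwise assigned, which is always at least $1/4$.

To check (H3), suppose two laws differ by moving mass $\epsilon$ between two outcomes that each have probability at least $\alpha$ under both. Bounding KL by $\chi^2$ shows that their divergence is at most $2\epsilon^2/\alpha$. In each network, $\pi_\theta$ and $\pi_{\theta^{-j}}$ differ by one such move, and all paths have mass at least $\mu/2$. The feedback is a function of the path drawn, so the second part of (H3) follows by data processing. For the first part, we check that the move is invisible when $z_j\ne\theta_j$. When $z_j=\theta_j$, we check that it is between feedback values of probability at least $1/4$.

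The two networks for Theorem 2 also have a *padding* path of mass $1/4$. It carries fewer than $k$ checkpoints of its own, each with $\tau=1/(2k)$, and canonical allocations operate all of them. An allocation that omits one loses, on this path, at least
$$\frac14\cdot\frac1{2k}\Big(1-\frac1{2k}\Big)^k\ge\frac1{16k}.$$

*Proof of Theorem 2.* Let $\ell=\log_2m\ge4$. In both cases below, $q\ge D/(8\ell)$ and $qg\ge m/8$. Lemma 1 then gives the stated bound.

**Case 1 [$D\ge2\ell+1$]: twin paths.** The attacker will shift mass between twin paths that only one checkpoint can tell apart. Everything the defender learns about $\theta$ then comes through a single reading.

Let $q=\lfloor(D-1)/(2\ell)\rfloor$, so that $D/(8\ell)\le q\le m/8$. Let $g=2^b$ be the largest power of two with $qg\le m/4$. Then $g\ge2$, $qg>m/8$ and $2qb\le D-1$. Identify $[g]$ with the binary strings of length $b$.

There are $2qb$ *gates* $(j,i,c)$, for $j\in[q]$, $i\in[b]$ and $c\in\{0,1\}$. After them comes one *collector*. All of these have $\tau=1$. There are also $k-qb-1$ padding checkpoints. Besides the free and padding paths, the network has:

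- a *trunk* of mass $1/4$, which visits only the collector;
- for each $(j,i)$, an *anchor* of mass $1/(8k)$, which visits $(j,i,0)$ and $(j,i,1)$;
- for each $j$ and each string $a$, two *twins* $A_{j,a}$ and $B_{j,a}$ of mass $\mu$ each. Both visit the gates $(j,i,1-a_i)$ for $i=1,\dots,b$. Only $A_{j,a}$ goes on to the collector.

Since $b\le g/2$, there are $3+qb+2qg\le3+m/8+m/2\le m$ paths and $k+qb\le2m$ checkpoints. Only gates can split a checkpoint, so the splitting degree is at most $2qb\le\Delta$.

For each $j$ with $\theta_j\in[g]$, the distribution $\pi_\theta$ moves mass $\epsilon$ from $B_{j,\theta_j}$ to $A_{j,\theta_j}$. The allocation $S(z)$ consists of the padding checkpoints, the collector and the gates $(j,i,z_{j,i})$.

A canonical allocation intercepts as much as possible on the padding path, the trunk and every anchor. A non-canonical one omits a padding checkpoint, the collector, or both gates of some anchor. It loses at least $1/(16k)$ on the corresponding path and gains at most $m\mu=1/(64k)$ on the twins. This gives (H1).

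Under $S(z)$, the twins $A_{j,a}$ and $B_{j,a}$ are stopped at the same gate unless $a=z_j$. If $a=z_j$, the collector stops $A_{j,a}$, and $B_{j,a}$ escapes. So $U(S(z),\pi_\theta)$ is a constant minus $\sum_j\pi_\theta(B_{j,z_j})$, which gives (H2).

For the same reason, the move at index $j$ is invisible unless $z_j=\theta_j$. In that case it shifts mass from the feedback value of the free path to that of the trunk. This gives (H3).

**Case 2 [$D<2\ell+1$]: a chain.** Let $q=1$ and $g=m-2$. There are chain checkpoints $1,\dots,g$ and $k-1$ padding checkpoints. For $0\le a\le g$, path $p_a$ visits checkpoints $1,\dots,a$, so $p_0$ is the free path. With the padding path there are $m$ paths, and the splitting degree is $0$.

Give $p_g$ mass $1/4$, and give each of $p_1,\dots,p_{g-1}$ mass $\mu$. The mass through checkpoint $a$ is then $H_a=1/4+(g-a)\mu$. Set $\tau_a=1/(4H_a)\in[1/2,1]$. For $\theta\in[g]$, the distribution $\pi_\theta$ moves mass $\epsilon$ from $p_{\theta-1}$ to $p_\theta$. The allocation $S(z)$ consists of the padding checkpoints and checkpoint $z$.

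On the chain, $S(z)$ earns $1/4+\tau_z\epsilon\,\mathbf 1[z=\theta]$, which gives (H2). No allocation earns more than $H_1+\epsilon\le1/4+1/(64k)$ there, and every non-canonical allocation omits a padding checkpoint. This gives (H1).

Checkpoint $z$ distinguishes $p_{\theta-1}$ from $p_\theta$ only if $z=\theta$. The two feedback values are then those of $p_0$ and $p_g$. This gives (H3). □

*Proof of Theorem 3.* Let $q=k$ and $g=\lfloor m/(2k)\rfloor\ge2$, so that $m/4\le kg\le m/2$. There are gates $(j,a)$ with $\tau=1$, for $j\in[k]$ and $a\in[g]$. Anchor $j$ has mass $1/(4k)$ and visits $(j,1),\dots,(j,g)$. Each gate also has a private path of mass $\mu$. With the free path there are $1+k+kg\le m$ paths.

Each $\mathbf w^{S,i}$ is the indicator of the private path of $i$, with or without its anchor. These vectors form a dictionary of size at most $2kg\le m$.

For each $j$ with $\theta_j\in[g]$, let $\pi_\theta$ move mass $\epsilon$ from the free path to the private path of $(j,\theta_j)$. Let $S(z)$ operate the gates $(j,z_j)$.

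A non-canonical allocation misses an anchor, and the private paths carry at most $1/(64k)$ in total. This gives (H1). The utility of $S(z)$ is $1/4+k\mu+\epsilon|\{j:z_j=\theta_j\}|$, which gives (H2).

The feedback is now the single bit $U^t$, and under $S(z)$ both of its values have probability at least $1/4$. The move at index $j$ changes its law only if $z_j=\theta_j$. This gives (H3).

Lemma 1 yields $\mathbb E[R_T]\ge k\sqrt{gT}/91\ge\sqrt{mkT}/182$. □
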